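\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\nat}{\mathbb{N}}
\newcommand{\val}[1]{\mathsf{val}(#1)}
\newcommand{\cost}[1]{\mathsf{cost}(#1)}
\newcommand{\Last}[1]{\mathsf{last}(#1)}
\newcommand{\SPS}[2]{\mathrm{SPS}(#1,#2)}
\newcommand{\Attr}{\mathsf{Attr}}
\newcommand{\Win}{\mathsf{Win}}
\newcommand{\parity}{\mathsf{par}}
\newcommand{\unit}{\mathbf{e}}
\newcommand{\tree}{\mathcal{T}}
\newcommand{\mach}{\mathcal{M}}

\title{Choosing the Weights in Stackelberg-Pareto Reachability Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In a Stackelberg-Pareto reachability game, Player~$0$ commits to a strategy on a graph with non-negative weights. She wants to reach her target by a deadline along every play that is Pareto-optimal for the several targets of Player~$1$. It is known that weights can give a solution to a game that has none without them. We ask which weights do so. When the weight $n \geq 1$ of a single edge varies and the deadline is proportional to $n$, the sets of values $n$ for which a solution exists are exactly the first-order spectra. When edges carry constants or parameters and the deadline can be chosen, the existence of suitable parameter values is decidable if Player~$1$ has at most two targets, and undecidable if he has three, already with one parameter. Finally, when the number of targets is part of the input, it is undecidable whether an unweighted game can be given weights and a deadline for which it has a solution.
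\end{abstract}

\section{Introduction}

The aim of \emph{reactive synthesis} is to derive from a specification a controller that is correct by construction. The interaction of the controller with its environment is usually described by a game played on a graph~\cite{GTW}. An environment made of users or of other programs is seldom hostile. It has goals of its own, and the controller only needs to be correct against the behaviors that are \emph{rational} for these goals~\cite{FKL,KPV}.

\emph{Stackelberg-Pareto synthesis}, introduced by Bruy\`ere, Raskin and Tamines~\cite{BRT}, is one way to make this precise. The leader commits to a strategy, and the follower, who has several objectives, may answer with any play that is Pareto-optimal for him. Brihaye, Bruy\`ere and Reghem~\cite{BBR} studied the case where the edges have non-negative weights, the follower wants to reach each of his targets at a small cost, and the leader must reach her target by a given deadline. They proved that the existence of a solution is \textsf{NEXPTIME}-complete. They also gave a game that has a solution with its weights and has none once the weights are erased.

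Weights can therefore help the leader. As they stand for delays or prices, they are often under the control of the designer of the system. This suggests a question that, to our knowledge, has not been considered: \emph{which weights make a game solvable, and can they be found?}

\paragraph{Our contribution.}
We answer this question when one weight, some weights, or all weights can be chosen.

We first let the weight $n$ of \emph{one edge} vary, with a deadline proportional to $n$. One could expect the suitable values to form an interval, or an ultimately periodic set. We prove that the sets of positive integers obtained in this way are exactly the \emph{first-order spectra}, that is, the sets of sizes of the finite models of a first-order sentence (Theorem~\ref{thm:spectra}). For instance, there is a game that has a solution precisely when the weight of a certain edge is prime. No other set appears if the same parameter labels several edges or if the deadline is any polynomial in $n$.

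We then let \emph{some edges} carry parameters, and ask whether there are parameter values and a deadline for which a solution exists. We determine the decidability border in terms of the number of targets of the follower (Theorem~\ref{thm:border}). The problem is decidable for two targets and any number of parameters. It is undecidable for three targets and one parameter, which may label several edges.

We finally let \emph{all weights} and the deadline be chosen freely. The input is then a Boolean game and contains no number. Nothing seems to stop the designer from penalizing every unwanted play by a heavy edge. We show that additional targets can force edges to have null weights or equal weights, and we deduce that this problem is undecidable when the number of targets is part of the input (Theorem~\ref{thm:design}).

\paragraph{Related work.}
The closest work is~\cite{BBR}, whose model we keep and whose bound on Pareto-optimal costs yields one direction of Theorem~\ref{thm:spectra}. Non-cooperative rational synthesis is known to be undecidable for richer games: with several weight functions that may be negative~\cite{BGR}, and for Nash responses with $\omega$-automatic preferences~\cite{BFGR}. In our setting, each choice of weights and deadline gives an instance of the decidable problem of~\cite{BBR}.

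Changing a game in order to influence rational players is the subject of toll setting~\cite{LMS}, of game repair~\cite{AAK}, and of equilibrium design~\cite{GNPW}. The latter work considers Nash equilibria of mean-payoff games and obtains a \textsf{PSPACE} upper bound for LTL specifications. Unknown constants have also been studied for timed automata~\cite{AHV} and for one-counter automata~\cite{HKOW}. From~\cite{HKOW} we take the idea of describing the weights of parametric paths in Presburger arithmetic with divisibility.

Spectra were characterized by Jones and Selman~\cite{JS}; see the survey~\cite{DJMM}. Jeandel and Vanier~\cite{JV} showed that they are the sets of strong periods of multidimensional shifts of finite type. The folding of a computation into a cube that we use appears there and in~\cite{Borchert}. Our reductions rely on two other known ideas. Plays that the leader loses, and must therefore make suboptimal, serve as constraints in the hardness proofs of~\cite{BRT}. Checking a budget at the end of a simulation, to certify that nothing was lost on the way, is classical for lossy counter machines~\cite{Schnoebelen}.

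\paragraph{Structure of the paper.}
Section~\ref{sec:prelim} defines the games and the problems and states our results. Section~\ref{sec:spectra} deals with one edge, Section~\ref{sec:border} with parameters, and Section~\ref{sec:design} with free weights. The last section lists some open questions.

\section{Preliminaries and Studied Problems} \label{sec:prelim}

\subsection{Graph Games}

\paragraph{Arenas, plays and strategies.}
An \emph{arena} $A = (V,V_0,V_1,E,v_0,w)$ consists of a finite directed graph $(V,E)$ without dead ends, a partition of $V$ into the vertices $V_0$ of Player~$0$ (she) and $V_1$ of Player~$1$ (he), an initial vertex $v_0$, and a weight function $w \colon E \to \nat$. \emph{Plays} and \emph{histories} are the infinite and the finite paths that start in $v_0$. We write $\Last{h}$ for the last vertex of a history $h$, and $w(h)$ for the sum of its weights, which we often call the \emph{time}. A \emph{strategy} $\sigma_0$ of Player~$0$ maps each history ending in $V_0$ to a successor of its last vertex. A play or a history is \emph{consistent} with $\sigma_0$ if all the moves of Player~$0$ in it are those given by $\sigma_0$.

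\paragraph{Stackelberg-Pareto games.}
An \emph{SP game} of \emph{dimension} $t \geq 1$ is a tuple $G = (A,T_0,T_1,\ldots,T_t)$, where $T_0 \subseteq V$ is the target of Player~$0$ and $T_1,\ldots,T_t \subseteq V$ are the targets of Player~$1$. The cost of a play or history $\rho$ \emph{on} a target $T$ is the time of its first visit to $T$, or $\infty$ if there is none. The \emph{value} $\val{\rho}$ is the cost on $T_0$, and $\cost{\rho}$ is the tuple of the costs on $T_1,\ldots,T_t$. Tuples are ordered componentwise, and $c < c'$ means $c \leq c'$ and $c \neq c'$.

Given $\sigma_0$, let $C_{\sigma_0}$ be the set of minimal costs of consistent plays. It is finite by Dickson's lemma. A consistent play is \emph{Pareto-optimal} if its cost is in $C_{\sigma_0}$. The strategy $\sigma_0$ is a \emph{solution} for the \emph{deadline} $B \in \nat$, written $\sigma_0 \in \SPS{G}{B}$, if every Pareto-optimal play has value at most $B$. We call $G$ \emph{solvable} if $\SPS{G}{B} \neq \emptyset$ for some $B$.

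\subsection{Choosing the Weights}

In a \emph{parametric} SP game $G$, each edge is labeled by a natural number or by a parameter. A valuation $\nu$ of the parameters in $\nat$ turns $G$ into an SP game $G[\nu]$. When there is one parameter, we identify $\nu$ with its value.

\medskip\noindent
\textbf{Problems.}
The \emph{parametric SPS problem} is to decide, given a parametric SP game $G$, whether $G[\nu]$ is solvable for some $\nu$. The \emph{weight design problem} is to decide, given an SP game without weights, whether some function $w \colon E \to \nat$ makes it solvable.

\medskip
The second problem is the special case of the first one in which every edge has its own parameter. By scaling, it amounts to asking for non-negative rational weights that work with the deadline $1$. Our main results are the following three theorems.

\begin{theorem} \label{thm:spectra}
For a set $S$ of positive integers, the following are equivalent.
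\begin{enumerate}
\item $S$ is a first-order spectrum.
\item There are a parametric SP game $G$ with one parameter and a polynomial $Q$ with coefficients in $\nat$ such that $S = \{n \geq 1 \mid \SPS{G[n]}{Q(n)} \neq \emptyset\}$.
\item There are $\kappa \in \nat$ and a parametric SP game $G$, with a parameter on one edge and weights in $\{0,1\}$ elsewhere, such that for all $n \geq 1$: if $n \in S$ then $\SPS{G[n]}{\kappa n} \neq \emptyset$, and if $n \notin S$ then $G[n]$ is not solvable.
\end{enumerate}
\end{theorem}

\begin{theorem} \label{thm:border}
The parametric SPS problem is decidable in dimension $t \leq 2$. It is undecidable in every dimension $t \geq 3$, already with one parameter, which may label several edges.
\end{theorem}

\begin{theorem} \label{thm:design}
The weight design problem, with the dimension part of the input, is undecidable.
\end{theorem}

\paragraph{Conventions.}
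When we describe a game, vertices belong to Player~$1$ and to no target, and edges have weight $0$, unless stated otherwise. A \emph{sink} is a vertex whose only outgoing edge is a loop of weight $0$. A \emph{waiting vertex} is a vertex of Player~$0$ with a loop of weight $1$.

\paragraph{Example.}
Let $p,q$ be parameters and let Player~$1$ choose between two branches. In the first one, Player~$0$ repeats a loop of weight $p$ as long as she wishes. Player~$1$ then moves to a sink of $T_0 \cap T_1$, or takes an edge of weight $1$ to a sink of $T_2$. The second branch starts with an edge of weight $q$. Player~$1$ then moves to a sink of $T_0 \cap T_2$, or takes an edge of weight $1$ to a sink of $T_1$.

If Player~$0$ loops forever, the latter play is Pareto-optimal. If she loops $k$ times, the plays that visit $T_0$ have costs $(kp,\infty)$ and $(\infty,q)$, and the two others have costs $(\infty,kp+1)$ and $(q+1,\infty)$. Both of them fail to be Pareto-optimal exactly when $kp = q$. Hence the game is solvable if and only if $p$ divides $q$.

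\subsection{Tools}

\paragraph{Domination.}
A play is \emph{good} if it visits $T_0$, and \emph{bad} otherwise. A play $\rho$ \emph{dominates} $\pi$ if $\cost{\rho} \leq \cost{\pi}$, and \emph{strictly dominates} $\pi$ if $\cost{\rho} < \cost{\pi}$. The order on costs is well-founded, so every consistent play is dominated by a Pareto-optimal one. This gives the next lemma, which we use throughout.

\begin{lemma} \label{lem:dom}
We have $\sigma_0 \in \SPS{G}{B}$ if and only if every consistent play of value greater than $B$ is strictly dominated by a consistent play. In that case, every bad consistent play is strictly dominated by a good Pareto-optimal play.
\end{lemma}

\paragraph{Witness trees.}
Adapting a notion of~\cite{BRT,BBR}, we call \emph{witness tree} a finite, non-empty, prefix-closed set of histories in which every history ending in $V_0$ has at most one child. Its elements are \emph{nodes}. A strategy \emph{follows} the tree if it moves to this child whenever there is one. All nodes are then consistent. Since extending a history cannot increase its cost, each node $h$ is then a prefix of a consistent play of cost at most $\cost{h}$.

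\paragraph{Known results.}
We use the following three theorems.

\begin{theorem}[\cite{BBR}] \label{thm:BBR}
Deciding whether $\SPS{G}{B} \neq \emptyset$ is \textsf{NEXPTIME}-complete. If $\SPS{G}{B} \neq \emptyset$ and $W \geq 1$ bounds the weights, then for some $\sigma_0 \in \SPS{G}{B}$, all finite components of the costs in $C_{\sigma_0}$ are at most $2^{O(t^2)} \cdot (|V| \cdot W)^{O(t)} \cdot (B+3)$.
\end{theorem}

\begin{theorem}[\cite{JS}] \label{thm:JS}
A set $S$ of positive integers is a first-order spectrum if and only if $\{1^n \mid n \in S\}$ is in \textsf{NP}.
\end{theorem}

\begin{theorem}[\cite{Beltyukov,Lipshitz}] \label{thm:EPAD}
The existential theory of $\nat$ with constants, addition, order and divisibility is decidable.
\end{theorem}

\section{Varying the Weight of One Edge} \label{sec:spectra}

In this section, we prove Theorem~\ref{thm:spectra}. The implication from (3) to (2) is clear. We show that (2) implies (1), and then, by way of tilings, that (1) implies (3).

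\subsection{From Games to Spectra}

\begin{proposition} \label{prop:NP}
Fix a parametric SP game $G$ with one parameter and a polynomial $Q$ with coefficients in $\nat$. Whether $\SPS{G[n]}{Q(n)} \neq \emptyset$ can be decided in non-deterministic time polynomial in $n$.
\end{proposition}

\begin{proof}
Let $B = Q(n)$. As $G$ is fixed, the bound of Theorem~\ref{thm:BBR} is at most some $L \geq B$ that is polynomial in $n$. As in~\cite{BBR}, we associate with a history $h$ a \emph{record} $(\Last{h},w(h),\val{h},\cost{h})$, in which we replace every finite number above $L$ by $L+1$. The records form an arena of polynomial size.

For $C \subseteq (\{0,\ldots,L\} \cup \{\infty\})^t$, let $\Phi_C$ be the set of plays $\rho$ such that $\val{\rho} \leq B$ or $\cost{\rho} > c$ for some $c \in C$. Truncation does not affect these comparisons, and all long enough prefixes of $\rho$ have the value and cost of $\rho$. So $\Phi_C$ is a B\"uchi objective on the arena of records. The winning region $\Win_C$ of Player~$0$ is computable in polynomial time, and she has a memoryless strategy that wins from all of $\Win_C$~\cite{GTW}.

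We claim that a solution exists if and only if there are a set $C$ and a witness tree such that all nodes have their record in $\Win_C$ and each $c \in C$ is the cost of a node. Given a solution $\sigma_0$ as in Theorem~\ref{thm:BBR}, take $C = C_{\sigma_0}$, select a consistent history of each cost $c \in C$, and take all their prefixes. Every consistent play is in $\Phi_C$, so these nodes have their record in $\Win_C$. Conversely, let Player~$0$ follow the tree and use her memoryless strategy wherever the tree gives no move. Consistent plays stay in $\Win_C$ and eventually obey that strategy, so they are in $\Phi_C$. Each $c \in C$ is at least the cost of a consistent play. By Lemma~\ref{lem:dom}, we have a solution.

In the tree built from $\sigma_0$, at most $2|C|+1$ nodes are the root, selected, or branching. If a record occurs twice strictly between two consecutive such nodes, we cut out the portion between the two occurrences. This preserves the remaining records. As $|C| \leq (L+2)^t$, we obtain a tree of polynomial size, which can be guessed together with $C$ and checked.
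\end{proof}

\subsection{From Spectra to Tilings}

A \emph{tiling system} of dimension $k$ consists of a finite set $\Theta$ of tiles, subsets $\Theta_\bot,\Theta_\top \subseteq \Theta$, a map $\parity \colon \Theta \to \{0,1\}^k$, and relations $R_1,\ldots,R_k \subseteq \Theta^2$ such that $(\theta',\theta) \in R_i$ implies $\parity(\theta')_i \neq \parity(\theta)_i$. Let $\unit_i$ be the $i$-th unit vector. An \emph{$n$-tiling} is a map $\tau \colon \{0,\ldots,n\}^k \to \Theta$ such that
\begin{itemize}
\item $\tau(0,\ldots,0) \in \Theta_\bot$, $\tau(n,\ldots,n) \in \Theta_\top$, and $\parity(\tau(x)) = x \bmod 2$ for all $x$,
\item $(\tau(x-\unit_i),\tau(x)) \in R_i$ whenever $x_i \geq 1$.
\end{itemize}

The next lemma is a variant of results of~\cite{Borchert,JV}. We prove it in the form that we need.

\begin{lemma} \label{lem:tiling}
For every spectrum $S$, there is a tiling system that has an $n$-tiling, for $n \geq 1$, if and only if $n \in S$.
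\end{lemma}

\begin{proof}
By Theorem~\ref{thm:JS}, for some $d \geq 1$, a non-deterministic one-tape machine recognizes $\{1^n \mid n \in S\}$ in fewer than $N = (n+1)^d$ steps. We use the usual encoding of computations by tiles~\cite{vEB}, with accepting configurations repeated. The word $1^n$ is accepted if and only if an $N \times N$ table can be filled with symbols of a fixed alphabet subject to fixed constraints of two kinds. The first kind concerns horizontally or vertically adjacent cells. The second kind concerns single cells, and depends only on whether the cell is in the first or last row, in the first or last column, and in one of the first $n$ columns.

Let $k = 2d$. Besides a symbol and a parity vector, a tile carries for each $i$ a flag among \emph{first}, \emph{inner} and \emph{last}. The relations $R_j$ with $j \neq i$ preserve this flag. The relation $R_i$ lets nothing precede \emph{first} and nothing follow \emph{last}. All flags are \emph{first} in $\Theta_\bot$, and all are \emph{last} in $\Theta_\top$. In an $n$-tiling, flag $i$ at $x$ is thus \emph{first} exactly when $x_i = 0$, and \emph{last} exactly when $x_i = n$.

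Enumerate $\{0,\ldots,n\}^d$ by the reflected Gray code. It starts at the origin, and the successor of $y$ is obtained as follows. Coordinate $i$ has direction $+1$ if $y_{i+1} + \cdots + y_d$ is even, and $-1$ otherwise. One moves the first coordinate that can make a step in its direction without leaving $\{0,\ldots,n\}$. The flags and parities of $y$ therefore determine which neighbor is its successor, and whether $y$ is first, last, or among the first $n$ points.

We index both columns and rows by this enumeration, and place the cell of column $y$ and row $z$ at the point $(y,z) \in \{0,\ldots,n\}^k$. Adjacent cells are placed at neighboring points that can be recognized from their tiles. The constraints of the first kind thus become restrictions on the relations $R_i$, and those of the second kind become restrictions on $\Theta$.
\end{proof}

\subsection{From Tilings to Games}

The idea is that Player~$1$ selects a point $x \in \nat^k$ through the times at which he visits $k$ targets, and Player~$0$ answers with a tile at a time $m(x)$ of her choice. Each answer creates bad plays. To dominate them, she must also answer at some smaller points, with matching tiles and at most one time unit later. Domination does not prevent her from skipping points, but every skip decreases $m(x) + x_1 + \cdots + x_k$. The parametric edge bounds this quantity from above where the process starts and from below at the origin. The two bounds coincide, so no point is skipped.

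Fix a tiling system. The targets of Player~$1$ in the game $G$ are $X_1,\ldots,X_k$, one target $Y_\theta$ for each tile $\theta$, targets $K_0,\ldots,K_k$ and $F$, and $T_0$ itself. The parameter labels an edge $(a,b)$, which is the only edge leaving $a$. The vertex $b$ is a sink that belongs to $F$ and to all the $X_i$. From $v_0$, Player~$1$ enters one of the following branches.

\begin{description}
\item[Start.] He moves to $a$.
\item[Delay $j$, for $0 \leq j \leq k$.] He moves to a waiting vertex that belongs to all the $X_i$. When Player~$0$ leaves it, he can move to a vertex of $T_0 \cap K_j$, followed by an edge of weight $1$ to $a$. If $j \geq 1$, he can instead take an edge of weight $1$ to a sink of $K_{j-1} \cap F$.
\item[Grid.] He selects $x \in \nat^k$ as follows. At each time $s = 0,1,\ldots$, he chooses in one move the possibly empty set of indices $i$ with $x_i = s$, and reaches a vertex that belongs to the corresponding $X_i$. If some index is still unused, an edge of weight $1$ leads to the next round. Otherwise the play moves to a waiting vertex. Note that \emph{exactly one} history selects $x$. With finitely many vertices, the arena remembers $x \bmod 2$ and which $x_i$ are null.

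Player~$0$ can leave the waiting vertex by announcing a tile $\theta$ such that $\parity(\theta) = x \bmod 2$, $\theta \in \Theta_\bot$ if $x = 0$, and $\theta$ has an $R_i$-predecessor whenever $x_i \geq 1$. Player~$1$ then has the following options.
\begin{description}
\item[(G1)] He moves to a sink of $T_0 \cap Y_\theta$, which is also in $F$ if $\theta \in \Theta_\top$.
\item[(G2)] He picks $i$ with $x_i \geq 1$. Player~$0$ picks $\theta'$ with $(\theta',\theta) \in R_i$, and an edge of weight $1$ leads to a sink of $Y_{\theta'}$.
\item[(G3)] If $x = 0$, he takes an edge of weight $1$ to a sink of $K_k \cap F$.
\end{description}
\end{description}
We write $|x|$ for $x_1 + \cdots + x_k$.

\begin{lemma} \label{lem:grid-complete}
If there is an $n$-tiling, then $\SPS{G[n]}{(k+1)n} \neq \emptyset$.
\end{lemma}

\begin{proof}
Let $\tau$ be an $n$-tiling. In Delay~$j$, Player~$0$ waits until time $jn$. For $x \in \{0,\ldots,n\}^k$, she announces $\tau(x)$ at time $(k+1)n - |x|$, which is possible as this time is at least $n$. In (G2) she picks $\tau(x-\unit_i)$. For every other $x$, she waits forever. All good consistent plays have value at most $(k+1)n$.

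As $T_0$ is a target of Player~$1$, a good play that dominates a bad one does so strictly. It is thus enough to dominate each bad consistent play by a good one.
\begin{itemize}
\item The Start play has cost $n$ on $F$ and on the $X_i$. It is dominated by the play (G1) of $(n,\ldots,n)$.
\item The play (G2) of $x$ and $i$ is dominated by the play (G1) of $x - \unit_i$.
\item The good play of Delay~$j$ has cost $0$ on the $X_i$, cost $jn$ on $K_j$, and cost $(j+1)n+1$ on $F$. It dominates the bad play of Delay~$j+1$ if $j < k$, and the play (G3) if $j = k$.
\item A play that reaches no sink visits no target except some of the $X_i$. It is dominated by the good play of Delay~$0$. \qedhere
\end{itemize}
\end{proof}

\begin{lemma} \label{lem:grid-sound}
If $G[n]$ is solvable, then there is an $n$-tiling.
\end{lemma}

\begin{proof}
Fix a solution, for any deadline. Call $x \in \nat^k$ \emph{active} if Player~$0$ announces a tile after the selection of $x$. Let $\tau(x)$ be this tile, let $m(x)$ be the time of the announcement, and let $\varphi(x) = m(x) + |x|$.

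Suppose that she leaves the waiting vertex of Delay~$j$, with $j \geq 1$, at time $m_j$. A bad play then visits $K_{j-1}$ and $F$ at time $m_j+1$. The only good play that can visit $K_{j-1}$ is the one of Delay~$j-1$. So she also leaves the waiting vertex of that branch, at a time $m_{j-1}$ with $m_{j-1} + 1 + n \leq m_j + 1$. By induction, $m_j \geq jn$. The same argument applied to (G3) shows that $\varphi(0) \geq (k+1)n$ if $0$ is active.

Let $x$ be active with $x_i \geq 1$. The corresponding play (G2) can only be dominated by a good play of the form (G1). Hence there is an active $x'$ with
\[
x' \leq x, \qquad (\tau(x'),\tau(x)) \in R_i, \qquad m(x') \leq m(x)+1 .
\]
The numbers $x'_i$ and $x_i$ have different parities, so $x' \leq x - \unit_i$. Therefore
\begin{equation} \label{eq:potential}
\varphi(x') \leq \varphi(x), \quad \text{and equality implies } x' = x - \unit_i .
\end{equation}
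By induction on $|x|$, we get $\varphi(x) \geq (k+1)n$ for every active $x$.

Consider now the Start play. The good plays of the Delay branches visit $F$ after time $n$ and do not dominate it. It is thus dominated by the play (G1) of an active $x \leq (n,\ldots,n)$ with $m(x) \leq n$ and $\tau(x) \in \Theta_\top$. The lower bound on $\varphi$ forces $x = (n,\ldots,n)$ and $\varphi(x) = (k+1)n$. Whenever $\varphi(x) = (k+1)n$, equality holds in~\eqref{eq:potential}. By downward induction, all points of $\{0,\ldots,n\}^k$ are active with $\varphi = (k+1)n$, and $\tau$ is an $n$-tiling on them.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spectra}]
By Proposition~\ref{prop:NP} and Theorem~\ref{thm:JS}, (2) implies (1). By Lemmas~\ref{lem:tiling}--\ref{lem:grid-sound}, (1) implies (3) with $\kappa = k+1$.
\end{proof}

The game $G$ can be computed from a sentence whose spectrum is $S$. As the existence of a finite model is undecidable~\cite{Trakhtenbrot}, we get the next corollary.

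\begin{corollary}
Given a parametric SP game $G$ of arbitrary dimension with a single parametric edge, it is undecidable whether $G[n]$ is solvable for some $n \geq 1$.
\end{corollary}

\section{Decidability of the Parametric SPS Problem} \label{sec:border}

In this section, we prove Theorem~\ref{thm:border}. Duplicating a target of Player~$1$ does not change the solutions, so it is enough to treat dimensions two and three.

\subsection{Dimension Two}

We show that solvability is certified by a witness tree with at most $|V|$ leaves, whatever the weights. The branches may be long, but only the weights of boundedly many segments matter, and these can be described with divisibility.

Let $G$ be an SP game of dimension $2$. Let $\Attr \supseteq T_0$ be the set of vertices from which Player~$0$ can force a visit to $T_0$. It does not depend on the weights. From $\Attr$, a memoryless \emph{attractor strategy} forces this visit within $|V|$ steps without leaving $\Attr$ before. From any other vertex, Player~$1$ can avoid $T_0$ forever~\cite{GTW}. A history is \emph{open} if it does not visit $T_0$.

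For a finite set $C$ of costs, let $C^{>} = \{d \mid d > c \text{ for some } c \in C\}$. This set is upward closed. We consider an auxiliary zero-sum game on \emph{configurations} $(v,m,c)$, made of a vertex, a time and a cost, which are updated along the edges as $(\Last{h},w(h),\cost{h})$ is. The game stops as soon as $v \in \Attr$ or $c \notin C^{>}$. Player~$1$ wins if it stops with $v \notin \Attr$, and Player~$0$ wins in all other cases, including when it never stops. A history is \emph{$C$-safe} if Player~$0$ wins from its configuration.

We write $(v,m,c) \preceq (v,m',c')$ if $m \leq m'$, $c \leq c'$, and $c,c'$ have the same infinite components.

\begin{lemma} \label{lem:safe}
If Player~$0$ wins from a configuration, then she wins from every $\preceq$-larger one. If Player~$1$ wins from a configuration, then he can win within $3|V|$ steps.
\end{lemma}

\begin{proof}
The \emph{rank} of a configuration is the least number of steps within which Player~$1$ can force a win. As the arena is finitely branching, the rank is finite exactly when he wins. Following the same edge preserves $\preceq$, and $C^{>}$ is upward closed. So the rank is non-decreasing for $\preceq$, which gives the first claim.

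From a configuration of finite rank $r$, there is a path whose configurations have ranks $r,r-1,\ldots,0$. No pair $(v,c)$ occurs twice on it, since the later configuration would be $\preceq$-larger and of smaller rank. Along a path, $c$ takes at most three values. Hence $r < 3|V|$.
\end{proof}

A \emph{certificate} is a witness tree whose leaves all visit $T_0$ and whose open nodes are all $C$-safe, where $C$ is the set of costs of the leaves.

\begin{lemma} \label{lem:certificate}
If $G$ has a certificate, then it is solvable. If $G$ is solvable, then it has a certificate with at most $|V|$ leaves.
\end{lemma}

\begin{proof}
Let $\tree$ be a certificate. We define a strategy $\sigma_0$ that follows $\tree$. At an open history outside $\tree$, it plays the attractor strategy if the last vertex is in $\Attr$, and otherwise moves to a $C$-safe extension if there is one. As open nodes are not leaves, an induction on the length shows that all open consistent histories are $C$-safe.

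Let $\rho$ be Pareto-optimal. Each $c \in C$ is at least the cost of a consistent play, so $\cost{\rho} \notin C^{>}$. Let $h$ be the shortest prefix of $\rho$ with $h \notin \tree$ and $\cost{h} = \cost{\rho}$. Since $\tree$ and $C_{\sigma_0}$ are finite, $w(h)$ is bounded independently of $\rho$. If $h$ is open, then it is $C$-safe with a cost outside $C^{>}$. It thus ends in $\Attr$, and $\rho$ visits $T_0$ within $|V|$ further steps. The values of the Pareto-optimal plays are therefore bounded, and $G$ is solvable.

Conversely, let $\sigma_0$ be a solution. If $v_0 \in \Attr$, a single path to $T_0$ inside $\Attr$ gives a certificate. Assume that $v_0 \notin \Attr$. Call an open consistent history \emph{fresh} if it visits neither $T_1$ nor $T_2$ before its last vertex. For each $v \notin \Attr$ in which a fresh history ends, in particular for $v_0$, we choose
\begin{itemize}
\item a fresh history $h_v$ of least weight ending in $v$,
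\item a play $\pi_v$ of minimal cost among the bad consistent plays that extend $h_v$,
\item a good Pareto-optimal play $\rho_v$ that strictly dominates $\pi_v$.
\end{itemize}
We cut all the plays $\rho_v$ at a common length, large enough to keep their values and costs. Their prefixes form a witness tree with at most $|V|$ leaves. Let $C$ be the set of costs of these leaves. Note that $\cost{\pi_v} \in C^{>}$ for all $v$.

We use the following observation: \emph{an open consistent history $h$ is $C$-safe if all bad consistent plays that extend it have their cost in $C^{>}$.} Indeed, let Player~$0$ use $\sigma_0$ in the auxiliary game. Until $\Attr$ is reached, the current history $h'$ extends to a bad consistent play, whose cost is at most $\cost{h'}$. So $\cost{h'} \in C^{>}$. We now prove three claims, of which the last two cover all open nodes.
\begin{enumerate}
\item \emph{A fresh history $h$ ending in $v \in T_1 \cup T_2$ is $C$-safe.} We may assume that $v \notin \Attr$. The plays that extend $h_v$ agree on one of the two cost components, so their costs are totally ordered. The bad consistent ones thus have cost at least $\cost{\pi_v}$. By the observation, $h_v$ is $C$-safe, and so is $h$ by Lemma~\ref{lem:safe}.
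\item \emph{An open consistent history that avoids $T_1 \cup T_2$ is $C$-safe.} Player~$0$ uses $\sigma_0$ until the play meets $\Attr \cup T_1 \cup T_2$. Meanwhile the cost is $(\infty,\infty) \geq \cost{\pi_{v_0}}$, which is in $C^{>}$. If that set is met, she wins at once or by the first claim.
\item \emph{An open prefix $h$ of some $\rho_v$ that visits $T_1 \cup T_2$ is $C$-safe.} A bad consistent play $\pi$ that extends $h$ agrees with $\rho_v$ on one component, so their costs are comparable. If $\cost{\pi} \leq \cost{\rho_v}$, then $\pi$ is Pareto-optimal, which is impossible. So $\cost{\pi} \in C^{>}$, and the observation applies. \qedhere
\end{enumerate}
\end{proof}

\begin{proposition} \label{prop:two}
Given a parametric SP game $G$ of dimension $2$, one can compute an existential formula of Presburger arithmetic with divisibility that defines $\{\nu \mid G[\nu] \text{ is solvable}\}$.
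\end{proposition}

\begin{proof}
After a product with the subsets of $\{0,1,2\}$, we may assume that the last vertex of a history determines which targets it has visited.

A \emph{skeleton} is a rooted tree with at most $3|V|^2$ nodes, labeled by vertices, with the following properties. The root is labeled by $v_0$. The labels of the leaves indicate that $T_0$ has been visited. A node with several children has its label in $V_1$, and these children have distinct labels. A \emph{realization} assigns to each edge $(s,s')$ of the skeleton a path with at least one edge from the label of $s$ to the label of $s'$. The inner vertices of this path must be labels of $s$ or of its ancestors, and the path must be a single edge if $s$ has several children. Concatenating the paths gives a witness tree.

Every certificate with at most $|V|$ leaves arises in this way. Indeed, keep its leaves, its branching nodes and their children, and the nodes $h$ in which $\Last{h}$ occurs only once. This keeps at most $3|V|$ nodes on each branch.

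In a realization, a node outside the skeleton has an ancestor in the skeleton with the same last vertex, and therefore the same visited targets and the same cost. By Lemma~\ref{lem:safe}, a realization is thus a certificate if and only if the open nodes of the skeleton are $C$-safe.

Fix a skeleton, and take one variable for the weight of the path assigned to each of its edges. Targets are first visited only at nodes of the skeleton. Hence the skeleton determines which cost components of its nodes are infinite, and it expresses their weights and their finite cost components as sums of the variables. This applies in particular to the elements of $C$. By Lemma~\ref{lem:safe}, we can unfold the auxiliary game for $3|V|$ steps and write $C$-safety as a Boolean combination of linear inequalities in the variables and the parameters.

It remains to state that a variable $y$ is the weight of an allowed path. These paths form a regular language over $E$, so their vectors of edge multiplicities form a computable finite union of sets $z_0 + \nat z_1 + \cdots + \nat z_r$~\cite{Parikh}. The total weight $\ell_j$ of $z_j$ is a linear term in the parameters. Each such set gives the formula
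\[
\exists y_1 \ldots \exists y_r \ \Big( y = \ell_0 + y_1 + \cdots + y_r \ \wedge \bigwedge_{1 \leq j \leq r} \ell_j \mid y_j \Big),
\]
where $0$ divides only $0$. We take the disjunction over these sets, quantify the variables existentially, and take the disjunction over all skeletons. The result is correct by Lemma~\ref{lem:certificate}.
\end{proof}

\subsection{Dimension Three} \label{subsec:three}

We reduce from the halting problem of deterministic two-counter machines started with empty counters~\cite{Minsky}. The mechanism is that of Section~\ref{sec:spectra}. The target $T_1$ now records a position in the run, and the gap between the visits to $T_2$ and $T_3$ replaces the targets $Y_\theta$.

Let $\mach$ be such a machine. We may assume that it halts only with empty counters, and that its initial state is not halting and has no incoming transition. In its control graph, a conditional instruction gives two transitions, a decrement and a zero test. We add an idle loop on the halting state.

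For an infinite path $\delta_1\delta_2\ldots$ of this graph from the initial state and for $x \in \nat$, let $s_1(x),s_2(x) \in \mathbb{Z}$ be the total effects of $\delta_1 \ldots \delta_x$ on the two counters. Let $s_0 = 0$, $s_3 = -s_1$ and $s_4 = -s_2$. Let $s_5(x)$ be $0$ if the state after $x$ steps is initial or halting, and $-1$ otherwise. For $0 \leq j \leq 5$, we set
\[
D_j(x) = 2x + s_j(x).
\]
Then $D_j(0) = 0$, and $D_j(x) - D_j(x-1)$ is a number $d_j(\delta_x) \in \{1,2,3\}$ that depends only on $j$ and $\delta_x$. Let $\Gamma(\delta)$ consist of $1$ and $2$, together with $i+2$ if $\delta$ is a zero test of counter $i$. The path $\delta_1 \ldots \delta_n$ is a prefix of the run of $\mach$ if and only if
\begin{equation} \label{eq:correct}
s_j(x) \geq 0 \quad \text{for all } 1 \leq x \leq n \text{ and } j \in \Gamma(\delta_x).
\end{equation}

We build a game $H$ of dimension $3$ with one parameter $p$, and we write $n = p+1$. An edge with a positive weight of the form $\alpha n + \beta$, with $\alpha,\beta \in \nat$, stands for a path of edges labeled by $p$ or $1$. All labels of $H$ are thus in $\{0,1,p\}$.

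An \emph{ending of type} $\lambda \in \{0,\ldots,11\}$ is a path of new vertices, without any choice. When entered at time $m$, it visits $T_2$ at time $m + 5\lambda n$. A \emph{good} ending then reaches a sink of $T_0 \cap T_3$ at time $m + 5(22-\lambda)n$. A \emph{bad} ending reaches a sink of $T_3 \setminus T_0$ one time unit later. We set $\lambda(x,j) = 2j + (x \bmod 2)$. From $v_0$, Player~$1$ enters one of the following disjoint branches.

\begin{description}
\item[Start $j$, for $j \in \{0,5\}$.] An edge of weight $n$ leads to a vertex of $T_1$, followed by a bad ending of type $2j$.
\item[Base $j$, for $0 \leq j \leq 5$.] An edge of weight $0$ leads to a vertex of $T_1$, followed by an edge of weight $3n$ and a good ending of type $2j$.
\item[Run.] Player~$0$ builds a path $\delta_1\delta_2\ldots$ from the initial state, each transition taking one time unit. After $\delta_x$, Player~$1$ either lets her continue, or picks $j \in \{0,\ldots,5\}$ and moves to a waiting vertex of $T_1$ that remembers $\delta_x$, $j$ and $x \bmod 2$. When she leaves it, he chooses between
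\begin{description}
\item[(R1)] a good ending of type $\lambda(x,j)$,
\item[(R2)] an edge of weight $d_j(\delta_x)$ followed by a bad ending of type $\lambda(x-1,j)$,
\item[(R3)] if $j = 0$, a bad ending of type $\lambda(x,j')$, for any $j' \in \Gamma(\delta_x)$.
\end{description}
\end{description}

The second item of the next proposition is stronger than needed here. Section~\ref{sec:design} uses it in this form.

\begin{proposition} \label{prop:three}
\begin{enumerate}
\item If $\mach$ halts, then $H[p]$ is solvable for some $p \in \nat$.
\item Let $p \geq 0$ be rational. Suppose that for some strategy in $H[p]$, every bad consistent play that reaches a sink is dominated by a good consistent play. Then $\mach$ halts.
\end{enumerate}
\end{proposition}

\begin{proof}
A strategy determines an infinite path $\delta_1\delta_2\ldots$. For $x \geq 1$, call $(x,j)$ \emph{active} if Player~$0$ leaves the waiting vertex when $j$ is picked after $\delta_x$, and let $m(x,j)$ be the time at which she does. To account for Base~$j$, we declare $(0,j)$ active with $m(0,j) = 3n$. The good consistent plays then correspond to the active pairs. The play of $(x,j)$ visits $T_1$ at time $x$ and enters an ending of type $\lambda(x,j)$ at time $m(x,j)$.

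(1) Choose $n \geq 2$ even and at least the halting time. Player~$0$ builds the run of $\mach$, so that $D_j(n) = 2n$ for all $j$. She waits forever if $x > n$. Otherwise she takes $m(x,j) = 3n - D_j(x)$, which is at least $n$ and thus at least $x$. All good consistent plays have value at most $113n$.

A good ending reaches $T_2$ no later, and $T_3$ strictly earlier, than a bad ending of the same type that is entered no earlier. Hence the play (R2) of $(x,j)$ is strictly dominated by the good play of $(x-1,j)$. The play (R3) for $j'$ is strictly dominated by the good play of $(x,j')$, thanks to~\eqref{eq:correct}. The play Start~$j$ is strictly dominated by the good play of $(n,j)$. The remaining bad plays visit neither $T_2$ nor $T_3$ and are strictly dominated by Base~$0$.

(2) Suppose that a bad consistent play enters an ending of type $\lambda$ at a time $m \leq 3n$. A good play that dominates it enters an ending of some type $\lambda'$ at some time $m' \geq 0$. If $\lambda' > \lambda$, the costs on $T_2$ give $m' + 5n \leq m$. If $\lambda' < \lambda$, the costs on $T_3$ give $m' + 5n \leq m+1$. Both are impossible as $n \geq 1$. Hence
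\begin{equation} \label{eq:type}
\lambda' = \lambda \quad \text{and} \quad m' \leq m .
\end{equation}

We show by induction on $x$ that every active pair satisfies
\begin{equation} \label{eq:lower}
m(x,j) \geq 3n - D_j(x).
\end{equation}
This holds for $x = 0$. If it fails for some $x \geq 1$, the play (R2) enters its ending strictly before time $3n - D_j(x-1) \leq 3n$. By~\eqref{eq:type}, it is dominated by the play of an active pair $(x',j)$, where $x' \leq x$ has the parity of $x-1$. So $x' \leq x-1$ and $m(x',j) < 3n - D_j(x-1) \leq 3n - D_j(x')$, against the induction hypothesis.

By~\eqref{eq:type} and~\eqref{eq:lower}, Start~$0$ gives an active pair $(x,0)$ with $x \leq n$ and $3n - 2x \leq m(x,0) \leq n$. Thus $n = x$ is an integer and $m(n,0) = n$. Suppose that $(x,0)$ is active with $1 \leq x \leq n$ and $m(x,0) = 3n-2x$. Then (R2) gives an active pair $(x',0)$ with $x' \leq x-1$ and $3n - 2x' \leq m(x',0) \leq 3n - 2(x-1)$, so $x' = x-1$. By downward induction, $(x,0)$ is active with $m(x,0) = 3n-2x$ for all $x \leq n$.

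Now let $1 \leq x \leq n$ and $j \in \Gamma(\delta_x)$. The play (R3) gives an active pair $(x',j)$ with $x' \leq x$ and
\[
3n - D_j(x) \leq 3n - D_j(x') \leq m(x',j) \leq 3n - 2x .
\]
So $s_j(x) \geq 0$, and~\eqref{eq:correct} holds. The same computation for Start~$5$ gives $s_5(n) \geq 0$. As $n \geq 1$, the run of $\mach$ is in the halting state after $n$ steps.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:border}]
Decidability follows from Proposition~\ref{prop:two} and Theorem~\ref{thm:EPAD}. By Proposition~\ref{prop:three} and Lemma~\ref{lem:dom}, $\mach$ halts if and only if $H[p]$ is solvable for some $p \in \nat$.
\end{proof}

\section{Choosing All the Weights} \label{sec:design}

In this section, we prove Theorem~\ref{thm:design}. We turn the game $H$ of Section~\ref{subsec:three} into an unweighted game $\widehat H$. In any weighting that makes $\widehat H$ solvable, the edges labeled by $0$ are null, those labeled by $1$ have a common positive weight, and those labeled by $p$ have a common weight.

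The idea is to let Player~$1$ enter and leave $H$ anywhere. If a bad play through an edge $f$ can only be dominated by a good play through an edge $e$, then $e$ is no heavier than $f$. The difficulty is that the edges used to enter and to leave have free weights too. They are forced to be null by two vertices $a$ and $a'$, each of which creates bad plays that can only be dominated through the other.

\subsection{The Unweighted Game}

All new vertices belong to Player~$1$, and all new targets are targets of Player~$1$.

\paragraph{Core.}
Add to $H$ a vertex $\iota$ with an edge to $v_0$, and two sinks $\omega^+$ and $\omega^-$. Replace the loop of each sink of $H$ by an edge to $\omega^+$ if this sink is in $T_0$, and to $\omega^-$ otherwise. These new edges have no label. Then replace each edge $e = (v,v')$, except the loops on $\omega^+$ and $\omega^-$, by a path $v\,e^-e^+v'$. The vertices $e^-$ and $e^+$ are \emph{ports}. Keep $T_1,T_2,T_3$, reset $T_0$ to $\{\omega^+\}$, and add the targets $I_* = \{\iota\}$ and $\Omega = \{\omega^+,\omega^-\}$. Several targets receive further vertices below.

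\paragraph{Anchor.}
The initial vertex is a new vertex $r$ with two successors $a$ and $a'$. The vertex $a$ has edges to $\iota$ and to a sink $b$. The vertex $a'$ has an edge to a sink $g \in T_0$. Add the targets $\{a,g\}$, $\{b,g\}$ and $Z = \{a'\}$.

\paragraph{Probes.}
An \emph{entry} to a port $s$ is a new successor of $a$ whose only successor is $s$. An \emph{exit} from $s$ is a new sink that is a successor of $s$. All exits belong to $Z$, $T_1$, $T_2$ and $T_3$. An \emph{entry marker} is a target created as a set of entries, and an \emph{exit marker} is a target created as a set of exits. Given an entry marker $I$ and an exit marker $O$, the \emph{test} $(I,O)$ is a new sink that is a successor of $a'$ and is added to $I$ and to $O$. We add two kinds of probes.
\begin{itemize}
\item There is a \emph{null probe} for each pair of ports $(s,s')$ of the form $(e^-,e^+)$ with $e$ labeled by $0$, or $(e^+,f^-)$ with $f$ starting where $e$ ends. It has an entry $\alpha \in T_0$ to $s$, an exit $o$ from $s'$, the markers $I = \{\alpha\}$ and $O = \{o\}$, and the test $(I,O)$.
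\item There is a \emph{comparison probe} for each ordered pair $(e,f)$ of distinct edges that are both labeled by $1$ or both labeled by $p$. There is one more, called \emph{special}, where $e$ is the first edge of Base~$0$ and $f$ is an edge labeled by $1$ in Start~$0$. In the special probe, $e$ is labeled by $0$, and neither edge is reachable from the other. A comparison probe has
\begin{itemize}
\item entries $\alpha$ to $e^-$, $\beta$ to $f^-$ and $\gamma$ to $f^+$, with $\alpha,\gamma \in T_0$,
\item exits $o_e$ from $e^+$, $o_f$ from $f^+$ and $o'$ from $f^-$, with $o' \in T_0$,
\item markers $I = \{\alpha,\beta\}$, $I' = \{\gamma\}$, $O = \{o_e,o_f\}$ and $O' = \{o'\}$,
\item the tests $(I,O')$ and $(I',O)$.
\end{itemize}
\end{itemize}

\paragraph{Covers.}
A \emph{cover} is a new sink of $T_0$ that is a successor of $a$ and belongs to $Z$, $T_1$, $T_2$ and $T_3$. Covers dominate the bad plays that we do not wish to use as constraints. The \emph{main cover} also belongs to $I_*$ and to all exit markers. Each comparison probe has a cover that also belongs to its marker $I$, to $\Omega$, and to all exit markers except its own $O$ and $O'$.

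\medskip
Finally, we add the target $T_+$, equal to $T_0$ without the entry $\alpha$ of the special probe. This completes the definition of $\widehat H$. Given weights $w$ on $\widehat H$, we write $w(e)$ for $w(e^-,e^+)$.

\subsection{Forcing the Weights}

\begin{lemma} \label{lem:rigid}
Suppose that $w$ makes $\widehat H$ solvable. Then $w(e^+,v) = w(v,f^-) = 0$ whenever $e$ ends and $f$ starts in a vertex $v$ of $H$. Moreover, there are $u \geq 1$ and $q \geq 0$ such that $w(e)$ equals $0$, $u$ or $q$ when $e$ is labeled by $0$, $1$ or $p$, respectively.
\end{lemma}

\begin{proof}
Fix a solution. The bad plays considered below contain no vertex of Player~$0$, so they are consistent.

\emph{Anchor.} The only good play that visits $\{b,g\}$ is $ra'g^\omega$. It must dominate the bad play $rab^\omega$. Comparing their costs on $\{a,g\}$ gives $w(r,a') \leq w(r,a)$.

\emph{Tests.} The bad play that ends in a test visits its two markers, and visits $Z$ at time $w(r,a')$. No cover belongs to both markers of a test. A good play that dominates it therefore goes through $a$ and an entry of the first marker, and ends in an exit of the second marker. This exit is its only vertex in $Z$, so it is reached by time $w(r,a') \leq w(r,a)$. Each test thus gives a \emph{null path} from $a$, through an entry of its first marker, to an exit of its second marker.

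\emph{Null probes.} In the core, $e^-$ and $e^+$ each have one successor and one predecessor. A path from $e^-$ to $e^+$ thus uses the edge $(e^-,e^+)$, and a path from $e^+$ to $f^-$ uses $(e^+,v)$ and $(v,f^-)$. This gives all the null weights of the statement.

\emph{Comparison probes.} Consider the probe of $(e,f)$, and assume that it is special or that $w(e) > 0$. The null paths of its two tests then avoid the edge $(e^-,e^+)$: by unreachability in the first case, and because they are null in the second. So the null path of $(I,O')$ enters through $\beta$, and that of $(I',O)$ leaves through $o_f$. It follows that the edges $(a,\beta)$, $(\beta,f^-)$ and $(f^+,o_f)$ are null, and that the bad play
\[
\pi = r\,a\,\beta\,f^-f^+\,o_f^{\,\omega}
\]
has cost $w(r,a) + w(f)$ on $O$. Let $\rho$ be a good play that strictly dominates $\pi$. It visits $I$ and $O$, so it does not end in a cover, and it ends in $o_e$ or $o_f$. Being good, it enters through $\alpha$ and thus uses $(e^-,e^+)$. Hence $w(e) \leq w(f)$. This inequality is trivial if $w(e) = 0$. As all ordered pairs are probed, the edges labeled by $1$ have a common weight $u$, and those labeled by $p$ have a common weight $q$.

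In the special probe, $\alpha \notin T_+$. So $\rho$ and $\pi$ visit the same targets of Player~$1$, namely $\{a,g\}$, $I$, $O$, $Z$, $T_1$, $T_2$ and $T_3$. If $w(f) = 0$, then $\pi$ visits all of them at time $w(r,a)$, and $\rho$ cannot dominate it strictly. Hence $u = w(f) \geq 1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:design}}

\begin{proof}[Proof of Theorem~\ref{thm:design}]
We show that $\mach$ halts if and only if some weights make $\widehat H$ solvable.

Suppose first that $\widehat H$ has a solution for some weights, and let $u,q$ be given by Lemma~\ref{lem:rigid}. The plays through $\iota$ that take no exit correspond to the plays of $H$, and the solution induces a strategy in $H$. The costs of these plays on $T_1,T_2,T_3$ are those in $H[q/u]$, multiplied by $u$ and shifted by a common constant. A bad consistent play of $H$ that reaches a sink corresponds to a bad play that visits $I_*$ and $\Omega$. No cover belongs to both targets, so this play is dominated by a consistent play that goes through $\iota$ and ends in $\omega^+$. By Proposition~\ref{prop:three}(2), $\mach$ halts.

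Conversely, suppose that $\mach$ halts, and let $\sigma_0$ be a solution of $H[p]$ for some $p \in \nat$. For each labeled edge $e$, let $w(e)$ be its weight in $H[p]$. All other weights are null. After $\iota$, Player~$0$ plays as in $\sigma_0$. After the entry of a null probe $(e^+,f^-)$, she moves to $f^-$ if the choice is hers. Her other moves are arbitrary.

We check that every bad consistent play is strictly dominated. As bad plays avoid $T_+$, any dominating play that visits $T_+$ dominates strictly.
\begin{itemize}
\item The play $rab^\omega$ is dominated by $ra'g^\omega$.
\item A play that ends in a test has cost $0$ on $Z$ and on two markers, and visits no other target. For a null probe, it is dominated by the direct play from the entry to the exit. For the tests $(I,O')$ and $(I',O)$ of a comparison probe, it is dominated by $ra\beta f^-(o')^\omega$ and by $ra\gamma f^+o_f^{\,\omega}$, respectively.
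\item A play through $\iota$ that ends in $\omega^-$ corresponds to a bad play of $H[p]$, which is dominated by a good one. The domination carries over to $\widehat H$, since both plays visit $\Omega$ and $T_3$ at the same time. Every other bad play through $\iota$ avoids $\Omega$ and is dominated by the main cover.
\item Each remaining bad play goes through the entry $\beta$ of a comparison probe and avoids its marker $O'$. If it also avoids $O$, it is dominated by the cover of this probe. Otherwise it starts by crossing $(f^-,f^+)$. Its cost is then $0$ on $\{a,g\}$ and $I$, at least $w(f)$ on $O$, $Z$, $T_1$, $T_2$ and $T_3$, and infinite elsewhere. It is dominated by $ra\alpha e^-e^+o_e^{\,\omega}$, because $w(e) \leq w(f)$.
\end{itemize}
All these dominating plays are consistent and visit $T_+$, except the last one when the probe is special. In that case the domination is strict because $w(e) = 0 < 1 = w(f)$.

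Every Pareto-optimal play is therefore good. Its value is $0$ if it uses the entry $\alpha$ of the special probe, and is its cost on $T_+$ otherwise. There are finitely many Pareto-optimal costs, so these values are bounded, and $\widehat H$ is solvable with the weights $w$.
\end{proof}

In $\widehat H$, the target $T_+$ of Player~$1$ differs from $T_0$ by a single vertex. This difference cannot be removed.

\begin{proposition}
If $T_0$ is one of the targets of Player~$1$, then some weights make the game solvable if and only if the null weights do. For such games, the weight design problem is in \textsf{NEXPTIME}.
\end{proposition}

\begin{proof}
Let $\sigma_0$ be a solution for some weights. For each bad consistent play $\pi$, some good consistent play visits all the targets that $\pi$ visits, and $T_0$ in addition. With null weights, this play strictly dominates $\pi$. So $\sigma_0$ is a solution for the null weights and the deadline $0$, and Theorem~\ref{thm:BBR} applies.
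\end{proof}

\section{Conclusion and Future Work}

The example of~\cite{BBR} shows that weights can create a solution in a Stackelberg-Pareto game. We proved that, when the number of targets is unrestricted, no algorithm recognizes the games for which suitable weights and a suitable deadline exist. For parametric games, decidability holds with two targets for Player~$1$ and fails with three. With one variable edge and a proportional deadline, the sets of suitable positive weights are exactly the first-order spectra. In particular, asking whether these sets are closed under complement is Asser's problem on spectra~\cite{DJMM}.

The number of targets of $\widehat H$ grows with the machine $\mach$. The weight design problem is decidable in dimension two by Theorem~\ref{thm:border}, and we do not know whether it is undecidable in some fixed dimension. We have also not determined the complexity of the parametric SPS problem in dimension two.

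Our reductions rely on exact equalities between times. It would be interesting to study the design of weights for which a solution persists under small perturbations.

\end{document}
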